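# The optimal error exponent of single-shot quantum classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum classifier is single-shot if one run of its circuit returns the label with near certainty. This is known to require a minimal number of data-encoding layers. We determine how fast the error can fall as further layers are added, for noiseless circuits whose encoding generators have bounded spectral spread and are otherwise arbitrary. For every fixed task whose classes are disjoint compact subsets of $\mathbb R^d$ satisfying a mild interior condition, the least error with $L$ layers is $\exp(-\mathcal EL+o(L))$. This holds in the worst case and on average over any positive data density. The exponent $\mathcal E$ is the value of a variational problem for plurisubharmonic functions on $\mathbb C^d$, and it is attained on $O(d\log L)$ qubits. It equals the exponent of arbitrary bounded Fourier models of the same bandwidth, so at this scale the polynomial method is tight for any number of features and labels. We evaluate $\mathcal E$ for two intervals of equal length and show that for three classes it can be smaller than all pairwise exponents. Finally, we give tasks on which data re-uploading beats every parallel embedding by an arbitrarily large factor in the worst-case exponent.

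---

The output of a quantum learning model is the result of a measurement, so a prediction is normally assembled from many runs. Recio-Armengol, Eisert and Meyer [1] asked when one run suffices. They defined single-shot classifiers, related their error to quantum hypothesis testing, and proved that a data re-uploading circuit [2] needs a number of layers inversely proportional to the distance between the classes. How to construct good single-shot models was left open.

A basic question therefore remains: given a task, what is the least depth at which one run fails with probability at most $\delta$? The lower bound of Ref. [1] stays bounded as $\delta\to0$. So does every bound that considers only two datapoints at a time, because two fixed unitaries can be distinguished perfectly with finitely many uses [3]. From above, majority voting and amplitude estimation [4] reduce the error, but they come with no guarantee of doing so at the best rate. For copies of quantum states, the corresponding question is settled by the quantum Chernoff bound [5, 6].

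In this work, we prove the counterpart of that bound for noiseless re-uploading circuits. For any fixed task with disjoint, compact and solid classes (see Section I), the least number of layers is
$$
(1+o(1))\,\frac{\log(1/\delta)}{\mathcal E}\qquad(\delta\to0),
$$
where $\mathcal E$ is given by a formula that involves neither circuits nor a limit in $L$. The $o(1)$ term depends on the task, and the circuits are designed with knowledge of the classes.

The main difficulty is to construct the circuits. Their output probabilities are band-limited [7], so the polynomial method [8] yields limits on them. For one phase and two labels, quantum signal processing [9] realizes every trigonometric polynomial with values in $[0,1]$. This has been used for single-shot decisions [10], and Ref. [11] obtains the optimal finite-depth Bayes error in that setting from a semidefinite program. The related rates of unconstrained polynomial approximation on several intervals are classical [12]. For several variables, boundedness no longer guarantees realizability at the same degree, and the known descriptions of what circuits can do involve further semidefinite or sum-of-squares constraints [13, 14]. In a block-encoding model, exact synthesis can exceed the degree by a factor proportional to the number of variables, and it can be impossible without subnormalization [14]. We show that, in our model, realizability costs nothing in the classification exponent. To our knowledge, this is the first determination of that exponent for general classes.

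Sections I and II fix the model and the tools from complex analysis. Section III states the main theorems and solves an example. Section IV proves the limits, and Section V constructs classifiers that reach them. Section VI compares re-uploading with parallel embeddings, and Section VII concludes. The longer proofs are in the appendices.

## I. Quantum classifiers

A *task* consists of $r\ge2$ pairwise disjoint, nonempty, compact classes $\mathcal X_1,\dots,\mathcal X_r\subset\mathbb R^d$. Their union is $\mathcal X$, and $y(x)$ is the label of $x\in\mathcal X$. We always assume that each class is *solid*: each of its points lies in a nondegenerate closed parallelepiped contained in the class. Finite unions of convex bodies are solid. So is the set of points within distance $\xi>0$ of any compact set, for example a dataset together with all its small perturbations.

We write $|\cdot|$ for the norm of a vector in a Hilbert space. For operators, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms. For $z\in\mathbb C^d$ we put $z^2=\sum_jz_j^2$. Our circuit model is the noiseless one of Ref. [1].

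**Definition 1 ($L$-layer classifier).** An $L$-layer classifier prepares a state $\psi(x)$ on finitely many qubits from a fixed pure state and measures it with a POVM $\{\Pi_y\}$. Each layer contains one gate $e^{-ix_jG}$ for every feature $j$. The Hermitian generator $G$ may differ from gate to gate and satisfies $\lambda_{\max}(G)-\lambda_{\min}(G)\le\Delta$. Arbitrary data-independent unitaries act between these gates.

By purification, this includes intermediate measurements, feed-forward, and votes over several runs that use $L$ layers in total. Let $p_y(x)=\langle\psi(x),\Pi_y\psi(x)\rangle$ and $\operatorname{err}(x)=1-p_{y(x)}(x)$. The optimal agnostic and Bayesian errors are
$$
\bar\delta_L^*=\inf\max_{x\in\mathcal X}\operatorname{err}(x),\qquad \delta_L^*=\inf\mathbb E_x\operatorname{err}(x).
$$
The infima run over $L$-layer classifiers. In the Bayesian case, $x$ has a fixed probability density on $\mathcal X$ that is positive almost everywhere. For classifiers whose majority label is $y(x)$, these two errors are the single-shot parameters of Ref. [1].

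A global phase lets us assume that every generator has spectrum in $[-\Delta/2,\Delta/2]$. Then $\psi(z)$ and $p_y(z)=\langle\psi(\bar z),\Pi_y\psi(z)\rangle$ are entire functions with
$$
|\psi(z)|\le e^{L\Delta\|\operatorname{Im}z\|_1/2},\qquad |p_y(z)|\le e^{L\Delta\|\operatorname{Im}z\|_1}.\tag{1}
$$
In all proofs we rescale the data so that $\Delta=1$.

## II. Plurisubharmonic functions

A function with values in $[-\infty,\infty)$ is *plurisubharmonic* (psh) if it is upper semicontinuous and satisfies the sub-mean inequality on every complex line. The main example is $\frac1L\log|q|$ for an entire function $q$. These functions thus describe the exponential rates of holomorphic quantities.

Let $(u_n)$ be psh functions on $\mathbb C^d$ that are locally uniformly bounded above. Their *upper limit* $u$ is the upper semicontinuous regularization of $\limsup_nu_n$. It is psh, possibly identically $-\infty$, and equals $\limsup_nu_n$ almost everywhere. *Hartogs' lemma* says that if $u<c$ on a compact set, then $u_n<c$ on that set for all large $n$ [15]. Since $\mathbb R^d$ has measure zero in $\mathbb C^d$, we also need the following standard fact, proved in Appendix A.

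**Lemma 2 (Propagation from real data).** If $\limsup_nu_n\le a$ at almost every point of a nondegenerate closed parallelepiped $P\subset\mathbb R^d$, then the upper limit satisfies $u\le a$ on all of $P$.

In one variable we use a *reflection criterion*. A continuous function that is even in $\operatorname{Im}z$, harmonic off the real axis and nondecreasing in $|\operatorname{Im}z|$ is subharmonic, because its normal derivative has a nonnegative jump across the axis.

To pass from psh functions back to holomorphic ones, we use the following case of Ohsawa's version of the Ohsawa–Takegoshi theorem.

**Theorem 3 ($L^2$ extension [16]).** Let $\Omega\subset\mathbb C^p\times\mathbb C^q$ be open and convex, let $\varphi$ be psh on $\Omega$, and let $f:\mathbb C^p\to\mathbb C^q$ be entire. Let $g$ be holomorphic on $W=\{z:(z,f(z))\in\Omega\}$. If the right-hand side below is finite, there is a holomorphic $G$ on $\Omega$ with $G(z,f(z))=g(z)$ and
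$$
\int_\Omega\frac{|G(z,v)|^2e^{-\varphi(z,v)}}{(1+|v-f(z)|^2)^{q+1}}\le C_q\int_W|g(z)|^2e^{-\varphi(z,f(z))}.
$$
The constant depends only on $q$. For $p=0$ this is extension from a point.

Applied to each coordinate, the theorem also holds for $g$ with values in a separable Hilbert space. The set $W$ need not be connected, which will be essential.

## III. The single-shot exponent

### Separating potentials

**Definition 4 (Separating potential).** A psh function $w$ on $\mathbb C^d$ is a *separating potential* for the task if

1. $w(z)\le\Delta\|\operatorname{Im}z\|_1$ for all $z$, and
2. no connected component of the open set $\{w<0\}\subset\mathbb C^d$ meets two different classes.

The *single-shot exponent* of the task is
$$
\mathcal E=\sup\{E\ge0:\ \text{some separating potential satisfies } w\le-E\text{ on }\mathcal X\}.
$$

**Theorem 5 (Optimal error exponent).** For every task as in Section I, we have $0<\mathcal E<\infty$, the supremum is attained, and
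$$
\lim_{L\to\infty}-\frac1L\log\bar\delta_L^*=\lim_{L\to\infty}-\frac1L\log\delta_L^*=\mathcal E .
$$

We derive this from a stronger statement. It allows the rate to depend on the input, and so it also describes the trade-offs between the errors on different classes.

**Theorem 6 (Achievable error profiles).** For every task as in Section I and every continuous $E:\mathcal X\to(0,\infty)$, the following are equivalent.

**(a)** There are $L$-layer classifiers on $O(d\log L)$ qubits with $\operatorname{err}(x)\le e^{-L(E(x)-o(1))}$, uniformly on $\mathcal X$.

**(b)** For infinitely many $L$ there are entire functions $q_{1,L},\dots,q_{r,L}$ with $|q_{y,L}(z)|\le e^{L\Delta\|\operatorname{Im}z\|_1}$ such that, for almost every $x\in\mathcal X$,
$$
\limsup_L\frac1L\log\max_y\big|q_{y,L}(x)-\mathbf 1[y=y(x)]\big|\le-E(x).
$$

**(c)** Some separating potential satisfies $w(x)\le-E(x)$ on $\mathcal X$.

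The functions in (b) are arbitrary bounded Fourier models with the bandwidth of an $L$-layer circuit. They need not be positive or sum to one. The equivalence of (a) and (b) says that bandwidth and boundedness are the only constraints that affect the exponent.

### Geometric picture

One can think of $e^{Lw(z)}$ as the size of the gradient of the output probabilities. Where $w<0$, these probabilities become constant as $L$ grows, so a component of $\{w<0\}$ can carry only one label. A small error pushes $w$ down on the data, and the sub-mean inequality then pulls it down nearby. As $E$ increases, the negative regions around the classes expand. The exponent $\mathcal E$ is the last value at which they can be kept apart.

### Relation to pairwise discrimination

For two intervals of equal length, the variational problem can be solved in closed form.

**Theorem 7 (Two intervals).** Let $\mathcal X_1=[-b,-a]$ and $\mathcal X_2=[a,b]$ with $0<a<b$, and put
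$$
g_c(t)=t\,\left|\frac{c^2-t^2}{(t^2-a^2)(t^2-b^2)}\right|^{1/2}.
$$
There is a $c>b$ with $\int_0^ag_c=\int_b^cg_c$, and for it
$$
\mathcal E=\Delta\int_0^ag_c(t)\,\mathrm dt>\Delta a .
$$
If a third class $[T,T+1]$ is added with $T$ large enough, the exponent of the three-class task is strictly smaller than that of each pair of its classes.

The proof is in Appendix F. For finitely many quantum states, the multiple Chernoff exponent equals the smallest pairwise one [6]. Theorem 7 shows that this fails for trainable embeddings, where even a distant class lowers the rate.

## IV. Ultimate limits at large depth

By Eq. (1), (a) implies (b), whatever the number of qubits. We now show that (b) implies (c).

*Proof of (b) ⇒ (c).* Let $w$ and $u^y$ be the upper limits of
$$
w_L=\frac1L\log\max_{k,j}|\partial_jq_{k,L}|,\qquad u^y_L=\frac1L\log\max_k\big|q_{k,L}-\mathbf 1[k=y]\big| .
$$
Both sequences are psh and locally uniformly bounded above, and $u^y\le\|\operatorname{Im}z\|_1$.

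We claim that $w\le u^y$. If $u^y(z_0)<c$, then $u^y<c$ on a closed polydisc around $z_0$. By Hartogs' lemma, $u_L^y<c$ there for large $L$. Cauchy's estimate gives $\limsup_Lw_L\le c$ on a smaller polydisc, so $w(z_0)\le c$. This proves the claim, and with it condition 1 of Definition 4.

Each $x\in\mathcal X_y$ lies in arbitrarily small parallelepipeds inside $\mathcal X_y$. Lemma 2 and the continuity of $E$ therefore give $w(x)\le u^y(x)\le-E(x)$.

Suppose that a component of $\{w<0\}$ meets $\mathcal X_y$ and $\mathcal X_{y'}$ with $y\ne y'$. By solidity, both intersections have positive measure in $\mathbb R^d$. We can thus choose points $x$ and $x'$ in them with $q_{y,L}(x)\to1$ and $q_{y,L}(x')\to0$. Join these points by a polygonal path in the component. By Hartogs' lemma, $\nabla q_{y,L}\to0$ uniformly on the path, which is a contradiction. ∎

The implication (c) ⇒ (a) is proved in Section V. Given Theorem 6, the exponent follows.

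*Proof of Theorem 5.* The implication (c) ⇒ (a) gives $\liminf-\frac1L\log\bar\delta_L^*\ge\mathcal E$, and $\delta_L^*\le\bar\delta_L^*$. Conversely, let $E>0$ and suppose that classifiers with mean error at most $e^{-LE}$ exist for infinitely many $L$. The event $\operatorname{err}(x)>L^2e^{-LE}$ has probability at most $L^{-2}$. By the Borel–Cantelli lemma, (b) holds with the constant $E$, so $E\le\mathcal E$. Both limits thus equal $\mathcal E$.

To see that $\mathcal E>0$, estimate each $x_j$ from $L$ independent one-qubit experiments whose outcome probability is strictly monotone over the range of the data. The classes have positive distance, so Hoeffding's inequality gives an exponentially small error.

If $\mathcal E$ were infinite, there would be separating potentials with $w_n\le-n$ on $\mathcal X$. By Lemma 2, their upper limit is $-\infty$ on a real cube. A subharmonic function that is $-\infty$ on a segment is identically $-\infty$, and we can apply this one coordinate at a time. Hartogs' lemma then makes $w_n$ negative on a ball containing $\mathcal X$, contradicting separation.

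Finally, since the agnostic limit equals $\mathcal E$, statement (b) holds with $E=\mathcal E$. By (c), the supremum is attained. ∎

## V. Optimal single-shot classifiers

We now prove (c) ⇒ (a). The circuit has three parts.

1. Almost all layers repeat a short block for as long as a certain event, unlikely on the data, keeps occurring. This creates a reserve of tiny high-frequency amplitudes.
2. A small fraction of the layers prepares a rough estimate of $x$. Measuring it would classify with a small positive exponent.
3. A single final layer lets the reserve cancel the wrong-label amplitude of that estimate.

Several ingredients are borrowed. The block is built from Demailly's approximation of psh functions [17] and a linear combination of unitaries [18]. To expand in powers of the block we lift to its graph, a device of Oka that underlies polynomial approximation in several complex variables [19]. The last layer rests on a Gram-matrix identity of the kind used for state conversion [20]. Exact conversion there uses a catalyst, which in our case can be extracted from the state itself.

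Throughout, $E_{\max}=\max_{\mathcal X}E$ and $0<\varepsilon<\min\{1,\frac14\min_{\mathcal X}E\}$. Until Lemma 11, we allow separable Hilbert spaces and isometries between the encoding gates. We use two elementary facts:

- If $\omega_1,\dots,\omega_d$ are commuting observables with spectra in $[-T/2,T/2]$, then $e^{i\omega\cdot x}$ costs $\lceil T\rceil$ layers.
- Two families of vectors with the same inner products are related by an isometry of their closed spans. We extend it by sending the orthogonal complement to an extra sector, on which an arbitrary label is returned.

### The building block

**Lemma 8 (Building block).** Assume (c). There are $\sigma>0$, bounded open sets $V_y\subset\mathbb C^d$ containing $\mathcal X_y$, and a partition of $\mathbb C^d$ into conjugation-invariant Borel sets $\Omega_y$, with the following properties. Each $\Omega_y$ contains the open $\sigma$-neighbourhood of $V_y$. For every $\kappa>0$ and every large enough integer $\ell$, there are an integer $J$ and a finite sum
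$$
f(z)=\sum_\omega c_\omega e^{i\omega\cdot z},\qquad c_\omega\in\mathbb C^J,\qquad\|\omega\|_\infty\le\frac{(1+2\varepsilon)\ell}{2},\qquad\sum_\omega|c_\omega|\le\frac12,
$$
such that
$$
|f|^2\ge e^{-\kappa\ell}\ \text{ on every }\partial V_y,\qquad|f(x)|^2\le e^{-\ell(E(x)-2\varepsilon)}\ \text{ on }\mathcal X.\tag{2}
$$

The proof is in Appendix B. It matters that $\sigma$ does not depend on $\kappa$. We set
$$
\mu=\frac{\varepsilon^2}{8E_{\max}},\qquad\kappa=\min\Big\{\varepsilon,\frac{\mu\sigma^2}4\Big\},
$$
and fix $\ell\ge1/\varepsilon$ and $f$. The only growing parameter is now an integer $N$. We put $\Lambda=N\ell$ and $m=\mu\Lambda$.

To realize $f$ as an amplitude, let $S=\sum_\omega|c_\omega|$, with vanishing coefficients omitted, and define
$$
\theta(x)=\sum_\omega\sqrt{\frac{|c_\omega|}{2S}}\,e^{i\omega\cdot x}|\omega\rangle,\qquad T=\sum_\omega\sqrt{\frac{2S}{|c_\omega|}}\,c_\omega\langle\omega| .
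$$
Then $T\theta=f$ and $\|T\|_2^2=2S^2\le1$. The unit vector $\theta(x)\oplus2^{-1/2}$ costs $\lceil(1+2\varepsilon)\ell\rceil$ layers. An isometry maps it to $f(x)\oplus f^\perp(x)$, where
$$
f^\perp=(1-T^\dagger T)^{1/2}\theta\oplus2^{-1/2}.
$$
We run this block $N$ times on fresh registers, each time controlled on all earlier blocks being in their $f$ sector. This prepares the unit vector
$$
\psi(x)=\bigoplus_{n=0}^{N-1}\Big(f(x)^{\otimes n}\otimes f^\perp(x)\Big)\ \oplus\ f(x)^{\otimes N}\tag{3}
$$
in a finite-dimensional space $\mathcal H$. Because $f^\perp$ has a constant coordinate, $\psi$ contains $2^{-1/2}f^{\otimes n}$ as a direct summand for every $n<N$.

### Cancelling the wrong labels

The rough estimate is the coherent state $k(z)\in L^2(\mathbb C^d)$ given by
$$
k(z)(u)=(m/\pi)^{d/2}\exp\!\big(-\tfrac m2(z-\bar u)^2-m|\operatorname{Im}u|^2\big).
$$
Direct computation gives
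$$
|k(z)(u)|^2=(m/\pi)^de^{-m|z-u|^2}e^{2m|\operatorname{Im}z|^2},\qquad\langle k(z'),k(z)\rangle=e^{-m(z-\overline{z'})^2/2}.\tag{4}
$$
For real $x$, these are the inner products of the states $\sqrt{\gamma(\omega)}\,e^{i\omega\cdot x}\in L^2(\mathbb R^d)$, where $\gamma$ is the centred Gaussian density with variance $m$ in each coordinate. We omit the phase where $\|\omega\|_\infty>\varepsilon\Lambda/2$, a set of probability at most $2de^{-E_{\max}\Lambda}$. Thus $\lceil\varepsilon\Lambda\rceil$ layers prepare $k(x)$ up to an error of norm $3\sqrt d\,e^{-E_{\max}\Lambda/2}$.

Let $\Psi=\psi\otimes k$, and let $P_y$ be the projector onto $u\in\Omega_y$. The next lemma says that a very small linear correction removes almost all of the wrong-label amplitude.

**Lemma 9 (Correction).** For all large $N$ there is an operator $D$ on $\mathcal H\otimes L^2(\mathbb C^d)$ such that, for all $y$ and all $x\in\mathcal X_y$,
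$$
\|D\|_2^2\le\operatorname{poly}(N)\,e^{-\mu\sigma^2\Lambda/4},\qquad|(1-P_y)(1-D)\Psi(x)|^2\le\operatorname{poly}(N)\,e^{-\Lambda(E(x)-3\varepsilon)}.
$$

The proof is in Appendix C. The map $1-D$ is not an isometry. Implementing it by postselection could fail with probability of order $\|D\|$, which is far larger than the error we want. One further layer avoids this loss.

**Lemma 10 (One-layer implementation).** Let $m,\lambda\ge1$, let $\psi(x)$ be any family of unit vectors in $\mathcal H$, and let $\Psi=\psi\otimes k$. Suppose that $\|D\|_2\le(10\cdot2^d\lambda\sqrt m)^{-1}$. There is a one-layer circuit followed by a measurement whose outcome probabilities on the input $\Psi(x)$ satisfy, for all $y$ and all real $x$,
$$
\sqrt{1-p_y(x)}\le2\,|(1-P_y)(1-D)\Psi(x)|+3\sqrt d\,e^{-\lambda/4}.
$$

The proof is in Appendix D. It remains to return to finitely many qubits, which is done in Appendix E.

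**Lemma 11 (Compression).** Let $L$ be large enough in terms of $\mathcal X$. Any $L$-layer classifier on separable Hilbert spaces can be replaced by an $L$-layer classifier on $O(d\log L)$ qubits, while increasing $\sqrt{\operatorname{err}(x)}$ by at most $e^{-L^2}$ on $\mathcal X$.

*Proof of (c) ⇒ (a).* Take $\lambda=2E_{\max}\Lambda$. For large $N$, the operator of Lemma 9 meets the hypothesis of Lemma 10. We prepare $\psi(x)$ and the approximation to $k(x)$, and then apply Lemma 10. The number of layers is
$$
N\lceil(1+2\varepsilon)\ell\rceil+\lceil\varepsilon\Lambda\rceil+1\le(1+4\varepsilon)\Lambda+2,
$$
and on $\mathcal X$ we have
$$
\sqrt{\operatorname{err}(x)}\le\operatorname{poly}(N)\,e^{-\Lambda(E(x)-3\varepsilon)/2}+6\sqrt d\,e^{-E_{\max}\Lambda/2}.
$$
Given $L$, choose the largest $N$ with $(1+4\varepsilon)\Lambda+2\le L$, pad with trivial layers, and apply Lemma 11. Uniformly on $\mathcal X$,
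$$
\frac1L\log\operatorname{err}(x)\le-\frac{E(x)-3\varepsilon}{1+4\varepsilon}+o(1).
$$
Letting $\varepsilon$ tend to zero slowly enough with $L$ proves (a). ∎

## VI. Parallel embeddings can be arbitrarily far from optimal

Our construction uploads the data sequentially, and in general this cannot be avoided. For $d=1$, call a classifier *parallel* if $\psi(x)=e^{-ixH}\psi_0$, where $H$ has spectral spread at most $L\Delta$. This covers $L$ simultaneous uploads on any entangled state. It also covers any number of shots of such embeddings with $L$ uploads in total, followed by a collective measurement.

Advantages of adaptive strategies are known for general channels [21], and by a constant factor for phase estimation under a promise [22]. For single-shot classification, the factor in the exponent is unbounded, even with one feature.

**Theorem 12 (Re-uploading versus parallel embeddings).** Let $d=\Delta=1$ and $n\ge4$. Put $b_k=1+k/n$ and
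$$
\mathcal X_1=[-1/n,0],\qquad\mathcal X_2=\bigcup_{k=0}^n\,[b_k,\,b_k+n^{-n-1}].
$$
Then $\mathcal E\ge\frac1{2\pi}\log\frac n\pi$. In contrast, every parallel classifier has $\max_{x\in\mathcal X}\operatorname{err}(x)\ge\frac14e^{-9L}$, for all $n$ and $L$.

*Proof.* For $b=0$ or $b\in[1,2]$, let $c_b(z)=\cos\frac{\pi(z-1/2)}{2b-1}$. This function vanishes at $b$ and is $\pi$-Lipschitz on $\mathbb R$. It satisfies $|c_b(z)|\le e^{\pi|\operatorname{Im}z|}$ everywhere, and $|c_b|\ge1$ on the line $\operatorname{Re}z=1/2$. Hence
$$
w=\frac1{2\pi}\log|c_0|+\frac1{2\pi(n+1)}\sum_{k=0}^n\log|c_{b_k}|
$$
is a separating potential. On $\mathcal X_1$ we have $|c_0|\le\pi/n$. At each point of $\mathcal X_2$, some $|c_{b_k}|$ is at most $(\pi/n)^{n+1}$. This gives the bound on $\mathcal E$.

Now take a parallel classifier with worst-case error $\delta$, and centre the spectrum of $H$. The function $g(t)=\langle\psi_0,e^{-itH}\psi_0\rangle$ satisfies $g(0)=1$ and $|g(t)|\le e^{L|\operatorname{Im}t|/2}$. Inserting $\Pi_1+\Pi_2=1$ shows that states from different classes have overlap at most $2\sqrt\delta$. Since $\mathcal X_2-\mathcal X_1\supset[1,2]$, we get $|g|\le2\sqrt\delta$ on $[1,2]$.

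Let $\varrho=3+2\sqrt2$ and $h(\zeta)=g\big(\frac32+\frac14(\zeta+\zeta^{-1})\big)$. Then $h(-\varrho)=1$, while $|h|\le2\sqrt\delta$ on $|\zeta|=1$ and $|h|\le e^{3\sqrt2L}$ on $|\zeta|=\varrho^2$. Hadamard's three-circles theorem gives $1\le2\sqrt\delta\,e^{3\sqrt2L}$, and $6\sqrt2<9$. ∎

A parallel embedding has to suppress overlaps on all differences between the classes, and this set can be large even when the classes are small.

## VII. Conclusion

For noiseless circuits and a fixed task with disjoint, compact and solid classes, we have determined the leading-order depth at which a classifier becomes single-shot as the allowed error tends to zero. The answer is a variational problem in complex space. Circuits of logarithmic width reach the exponent of arbitrary bounded Fourier models in every dimension, and sequential uploading can be essential for this.

Several questions remain. We have not bounded the $o(L)$ term in terms of the dimension or the geometry of the classes, so the theorems do not locate the depth at which the asymptotic rate sets in. The construction uses freely chosen generators and knowledge of the classes, and it does not provide a training algorithm. It would also be interesting to find the exponent under noise, and for regression, where the acceptable outputs of different inputs overlap.

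## References

[1] E. Recio-Armengol, J. Eisert and J. J. Meyer, *Single-shot quantum machine learning*, arXiv:2406.13812.

[2] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster and J. I. Latorre, Quantum **4**, 226 (2020).

[3] A. Acín, Phys. Rev. Lett. **87**, 177901 (2001).

[4] J. Seo, *Single-shot quantum neural networks with amplitude estimation*, arXiv:2604.19320.

[5] K. M. R. Audenaert et al., Phys. Rev. Lett. **98**, 160501 (2007); M. Nussbaum and A. Szkoła, Ann. Statist. **37**, 1040 (2009).

[6] K. Li, Ann. Statist. **44**, 1661 (2016).

[7] M. Schuld, R. Sweke and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

[8] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, J. ACM **48**, 778 (2001).

[9] G. H. Low and I. L. Chuang, Phys. Rev. Lett. **118**, 010501 (2017); D. Motlagh and N. Wiebe, PRX Quantum **5**, 020368 (2024).

[10] J. Sinanan-Singh, G. L. Mintzer, I. L. Chuang and Y. Liu, Quantum **8**, 1427 (2024); S. A. Khan, S. Prabhu, L. G. Wright and P. L. McMahon, arXiv:2507.15845.

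[11] A. Taherpour, A. Sadeghi and G. B. Giannakis, *Bayes-optimal quantum computational sensing via convex spectral design*, arXiv:2611.10146.

[12] W. H. J. Fuchs, Izv. Akad. Nauk Armyan. SSR Ser. Mat. **13**, 396 (1978); A. Eremenko and P. Yuditskii, arXiv:1008.3765.

[13] Z. M. Rossi and I. L. Chuang, Quantum **6**, 811 (2022); L. Laneve, arXiv:2506.20484; G. H. Low, arXiv:2610.01125.

[14] C. Wang, X.-N. Zhuang, M. Dou, Z.-Y. Chen and G.-P. Guo, *Multivariate quantum signal processing on commuting Hermitian operators*, arXiv:2612.38137.

[15] M. Klimek, *Pluripotential Theory* (Oxford University Press, 1991), Chapter 2.

[16] T. Ohsawa and K. Takegoshi, Math. Z. **195**, 197 (1987); T. Ohsawa, *On the extension of $L^2$ holomorphic functions II*, Publ. RIMS **24**, 265 (1988).

[17] J.-P. Demailly, J. Algebraic Geom. **1**, 361 (1992).

[18] A. M. Childs and N. Wiebe, Quantum Inf. Comput. **12**, 901 (2012).

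[19] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990), Section 2.7; J. Siciak, Trans. Amer. Math. Soc. **105**, 322 (1962).

[20] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek and M. Szegedy, Proc. FOCS 2011, p. 344; A. Belovs and D. Yolcu, arXiv:2301.02003.

[21] F. Salek, M. Hayashi and A. Winter, arXiv:2011.06569; B. Bergh, N. Datta and R. Salzmann, arXiv:2303.02016.

[22] N. Linden and R. de Wolf, *Adaptive quantum phase estimation can be better than non-adaptive*, arXiv:2511.05372.

## Appendix A: Propagation from real data

*Proof of Lemma 2.* After an affine change of coordinates, $P=[0,1]^d$. Let $U=\{|\zeta|<2\}\setminus[0,1]$, and let $\nu_\zeta$ be the harmonic measure of $U$ seen from $\zeta$. On the slit $[0,1]$, this measure is absolutely continuous with respect to length. Its mass there tends to one as $\zeta$ approaches the slit.

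Let $M\ge a$ bound all $u_n$ on $\overline U^{\,d}$. Subharmonicity in each coordinate gives
$$
u_n(z)\le\int u_n\,\mathrm d\nu_{z_1}\cdots\mathrm d\nu_{z_d}\qquad(z\in U^d).
$$
By Fatou's lemma, $\limsup_nu_n(z)\le a\beta(z)+M(1-\beta(z))$, where $\beta(z)=\prod_j\nu_{z_j}([0,1])$. The same bound holds for $u$ almost everywhere in the polydisc. Now apply the sub-mean inequality for $u$ on balls shrinking to a point of $P$. On these balls $\beta\to1$, which proves the lemma. ∎

## Appendix B: From a potential to a building block

*Proof of Lemma 8.* **Step 1: confining the negative set.** Choose $R$ with $\mathcal X\subset[-R,R]^d$. Take a smooth, compactly supported $b:\mathbb R\to[-E_{\max},0]$ that equals $-E_{\max}$ on $[-R,R]$, and let $b(s,t)$, $t\ge0$, be its Poisson extension. After dilating $b$, we may assume that $|\partial_tb|\le1/2$.

By the reflection criterion, $v(s+it)=b(s,|t|)+|t|$ is subharmonic. It satisfies $b(s)+|t|/2\le v\le|t|$, so $\{v<0\}$ is bounded. Replace $w(z)$ by
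$$
\max\{w(z),\,w(\bar z),\,v(z_1),\dots,v(z_d)\}.
$$
The new $w$ still satisfies (c). It is invariant under conjugation, and $\{w<0\}$ is bounded.

**Step 2: moving the negative regions apart.** By upper semicontinuity and compactness, there is a $\tau>0$ such that
$$
w(x+\zeta)\le-E(x)+\varepsilon\qquad(x\in\mathcal X,\ \zeta\in\mathbb C^d,\ \|\zeta\|_\infty\le2\tau).\tag{5}
$$
Define the psh function
$$
\tilde w(z)=\max_{t\in[-\tau,\tau]^d}w(z+t)+\varepsilon\|\operatorname{Im}z\|_1 .
$$
It satisfies $w\le\tilde w\le(1+\varepsilon)\|\operatorname{Im}z\|_1$. The closure $Q$ of $\{\tilde w<0\}$ is compact and contains $\mathcal X$. We claim that $Q\subset\{w<0\}$.

Let $z_n\to z_0$ with $\tilde w(z_n)<0$, and put $\eta_n=\operatorname{Im}z_n$. Then
$$
w(z_n+t)<-\varepsilon\|\eta_n\|_1\qquad(t\in[-\tau,\tau]^d).\tag{6}
$$

Suppose first that $z_0$ is not real. By Lemma 2, the upper limit of the functions $w(z_n+\cdot)$ is negative at $0$. By Hartogs' lemma, these functions are eventually negative on a fixed ball around $0$. Evaluating at $z_0-z_n$ gives $w(z_0)<0$.

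Suppose next that $z_0$ is real, and take $n$ large. If $\eta_n=0$, Eq. (6) gives $w(z_0)<0$ directly. Otherwise, consider the subharmonic function
$$
h(\zeta)=\frac{w(z_0+\zeta\eta_n)}{\|\eta_n\|_1}-\frac\varepsilon2\operatorname{Re}\zeta^2
$$
on the rectangle $|\operatorname{Im}\zeta|\le1$, $|\operatorname{Re}\zeta|\le\sqrt{2+2/\varepsilon}$. On the horizontal sides, Eq. (6) and conjugation invariance give $h\le-\varepsilon+\varepsilon/2$. On the vertical sides, the growth bound on $w$ gives $h\le1-\frac\varepsilon2(1+2/\varepsilon)=-\varepsilon/2$. By the maximum principle, $h(0)<0$. This proves the claim.

Give each component of $\{w<0\}$ the label of the class it meets, and the label $1$ if it meets none. This splits $Q$ into disjoint compact sets $Q_y\supset\mathcal X_y$. They are conjugation invariant, because a component containing a real point is its own conjugate.

Let $4\sigma>0$ be the least distance between them, and let $V_y$ be the open $\sigma$-neighbourhood of $Q_y$. Let $\Omega_y$ consist of the points whose nearest set is $Q_y$, with ties given to the smaller label. These sets have the stated geometric properties. Moreover, $\tilde w\ge0$ on the compact set $\Sigma=\bigcup_y\partial V_y$, since $\Sigma$ does not meet $Q$.

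**Step 3: approximating the potential.** In this step, $C$ and $c$ denote positive constants independent of $\ell$. Consider the Hilbert space of entire functions $G$ with finite squared norm
$$
\int_{\mathbb C^d}|G|^2e^{-\ell\tilde w}(1+|z|^2)^{-d-1}.
$$
Let $g=(g_1,g_2,\dots)$ list an orthonormal basis. Then $|g(z)|$ is the supremum of $|G(z)|$ over the unit ball. Extension from a point (Theorem 3) gives $|g|^2\ge c$ on $\Sigma$. The mean-value inequality on polydiscs of radius $1/\ell\le\tau$, together with Eq. (5), gives
$$
|g(z)|^2\le C\ell^{2d}(1+|z|^2)^{d+1}e^{(1+\varepsilon)\ell\|\operatorname{Im}z\|_1}\quad\text{on }\mathbb C^d,
$$
$$
|g(x)|^2\le C\ell^{2d}e^{-\ell(E(x)-\varepsilon)}\quad\text{on }\mathcal X.
$$
By compactness, we can keep only finitely many coordinates $g_1,\dots,g_J$ and still have $|g|^2\ge c/2$ on $\Sigma$.

Fix $\eta>0$ with $\eta\|z\|_\infty\le1$ on $\Sigma$, and put
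$$
f_0(z)=\ell^{-2d}g(z)\prod_{j=1}^d\Big(\frac{\sin\eta z_j}{\eta z_j}\Big)^{d+2}.
$$
Its norm in $L^2(\mathbb R^d)$ is at most $C\ell^{-d}$. By the Paley–Wiener–Schwartz theorem, $f_0(z)=\int\hat f_0(\omega)e^{i\omega\cdot z}\,\mathrm d\omega$, with $\hat f_0$ supported in $\|\omega\|_\infty\le(1+\varepsilon)\ell/2+(d+2)\eta$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\int|\hat f_0|\le C\ell^{-d/2}$. Also, $|f_0|^2\ge c\ell^{-4d}$ on $\Sigma$.

For large $\ell$, the function $f_0$ therefore has the required frequency range, has $\int|\hat f_0|\le1/2$, and satisfies Eq. (2) with strict inequalities. Divide the frequency cube into small cells and move the integral of $\hat f_0$ over each cell to its centre. The resulting finite sums have $\sum|c_\omega|\le\int|\hat f_0|$, and they converge to $f_0$ uniformly on $\Sigma\cup\mathcal X$. A fine enough division gives $f$. ∎

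## Appendix C: The correction operator

Let $\mathcal F_m$ be the space of entire functions on $\mathbb C^d$ with finite squared norm
$$
\|b\|_{\mathcal F_m}^2=(m/\pi)^d\int|b(z)|^2e^{-2m|\operatorname{Im}z|^2}.
$$
For operator-valued $b$, we use the Hilbert–Schmidt norm in the integrand. Multiplication by $e^{mz^2/2}$ identifies $\mathcal F_m$ with the usual Bargmann–Fock space, so its reproducing kernel is $e^{-m(z-\bar u)^2/2}$. Equivalently, the map $b\mapsto\beta=(m/\pi)^{d/2}e^{-m|\operatorname{Im}u|^2}b$ is an isometry into $L^2(\mathbb C^d)$, and its adjoint is given by
$$
b(z)=\int\beta(u)\,k(z)(u)\,\mathrm du.\tag{7}
$$
In particular, $|b(x)|\le\|b\|_{\mathcal F_m}$ for real $x$.

*Proof of Lemma 9.* Constants $C$ may depend on everything except $N$, and we assume $m\ge1$. Put $\rho=e^{-\kappa\ell/2}$ and $W=\{z:|f(z)|<\rho\}$. By Eq. (2), the set $W$ contains $\mathcal X$ and avoids every $\partial V_y$. Hence
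$$
\xi(z)=\begin{cases}(1-P_y)\Psi(z),&z\in W\cap V_y,\\0,&z\in W\setminus\bigcup_yV_y\end{cases}
$$
is holomorphic on $W$. On $W\cap V_y$, Eq. (3) gives $|\psi|^2\le1+|f^\perp|^2/(1-\rho^2)\le C$. Every $u\notin\Omega_y$ has distance at least $\sigma$ from $V_y$, so Eq. (4) gives
$$
|\xi(z)|^2\le Ce^{-m\sigma^2/2}e^{2m|\operatorname{Im}z|^2}.
$$

Choose $R$ such that $|\operatorname{Im}z|\le R$ on all $V_y$. We apply Theorem 3 on $\Omega=\mathbb C^d\times\{v\in\mathbb C^J:|v|<\rho\}$ with the convex, hence psh, weight
$$
\varphi(z)=2m|\operatorname{Im}z|^2-2m\big(|\operatorname{Im}z|-R\big)_+^2 .
$$
Since $|f(z)|\le e^{C|\operatorname{Im}z|}$, on $\Omega$ we have $(1+|v-f(z)|^2)^{J+1}\le Ce^{2(|\operatorname{Im}z|-R)_+^2}$. We obtain a holomorphic $\Xi$ with $\Xi(z,f(z))=\xi(z)$ and
$$
\int_\Omega|\Xi(z,v)|^2e^{-2m|\operatorname{Im}z|^2}\le Ce^{-m\sigma^2/2}.
$$

Expand $\Xi(z,v)=\sum_{n\ge0}B_n(z)v^{\otimes n}$, where the linear map $B_n(z)$ vanishes on the orthogonal complement of the symmetric subspace. The terms are orthogonal on the ball, and
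$$
\int_{|v|<\rho}|B_n(z)v^{\otimes n}|^2=\frac{\pi^Jn!}{(n+J)!}\,\rho^{2n+2J}\,\|B_n(z)\|_2^2 .
$$
Therefore
$$
\|B_n\|_{\mathcal F_m}^2\le Cm^d(n+J)^J\rho^{-2n}e^{-m\sigma^2/2}.\tag{8}
$$

Let $\beta_n$ correspond to $B_n$ as in Eq. (7). For $n<N$, consider the summand $(\mathbb C^J)^{\otimes n}\otimes L^2(\mathbb C^d)$ on which $\Psi$ equals $2^{-1/2}f^{\otimes n}\otimes k$. On it, define
$$
D(a\otimes g)=\sqrt2\int\beta_n(u)a\;g(u)\,\mathrm du,
$$
and let $D$ vanish on the remaining summands. Then
$$
D\Psi(z)=\sum_{n<N}B_n(z)f(z)^{\otimes n},\qquad\|D\|_2^2=2\sum_{n<N}\|B_n\|_{\mathcal F_m}^2 .
$$
Since $\rho^{-2N}=e^{\kappa\Lambda}$ and $\kappa\le\mu\sigma^2/4$, Eq. (8) gives the bound on $\|D\|_2$.

For $x\in\mathcal X_y$, we have $(1-P_y)(1-D)\Psi(x)=(1-P_y)\big(\xi(x)-D\Psi(x)\big)$. Moreover,
$$
|\xi(x)-D\Psi(x)|\le\sum_{n\ge N}\|B_n\|_{\mathcal F_m}|f(x)|^n\le Cm^{d/2}\sum_{n\ge N}(n+J)^{J/2}\Big(\frac{|f(x)|}\rho\Big)^n .
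$$
By Eq. (2) and $\kappa\le\varepsilon$, the ratio $|f(x)|/\rho$ is at most $e^{-\ell(E(x)-3\varepsilon)/2}\le e^{-\ell\varepsilon/2}<1$. Summing the series gives the second bound. ∎

## Appendix D: Implementing the correction with one layer

We view vectors in $\mathcal H\otimes L^2(\mathbb C^d)$ as $\mathcal H$-valued functions $g(u)$. The *symbol* of a bounded operator $A$ on this space is the entire function
$$
S_A(t,z)=\big(1\otimes k(\bar t)\big)^\dagger A\,\big(1\otimes k(z)\big),
$$
whose values are operators on $\mathcal H$. It satisfies $S_A(t,z)^\dagger=S_{A^\dagger}(\bar z,\bar t)$.

Note that $\overline{k(\bar t)(u)}=k(t)(\bar u)$, so we can apply Eq. (7) to both variables of the integral kernel of a Hilbert–Schmidt operator $A$. This shows that $S_A$ has norm at most $\|A\|_2$ in the operator-valued space $\mathcal F_m\otimes\mathcal F_m$. It also shows that every element of that space is the symbol of a Hilbert–Schmidt operator of the same norm.

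Define a linear map $\Gamma$ on bounded operators by
$$
\big((\Gamma A)g\big)(u)=2^de^{-2m|\operatorname{Im}u|^2}S_A(\bar u,\bar u)\,g(\bar u).
$$
By Eq. (4), $\|\Gamma A\|\le2^d\|A\|$. The map $\Gamma$ preserves Hermiticity. Since the sets $\Omega_y$ are conjugation invariant, $\Gamma A$ commutes with every $P_y$.

**Lemma 13 (Division).** For every Hermitian Hilbert–Schmidt operator $A$ there are Hermitian operators $H_1,\dots,H_d$ with $\|H_j\|\le\sqrt m\,\|A\|_2$ and
$$
S_A(t,z)-S_{\Gamma A}(t,z)=i\sum_j(z_j-t_j)\,S_{H_j}(t,z).
$$

*Proof.* Put $c=(z+t)/2$ and $s=z-t$, and expand
$$
S_A=e^{-ms^2/4}\sum_{\alpha\in\mathbb N_0^d}a_\alpha(c)\,s^\alpha .
$$
The weights satisfy
$$
|e^{-ms^2/4}|^2\,e^{-2m|\operatorname{Im}t|^2-2m|\operatorname{Im}z|^2}=e^{-m|s|^2/2}\,e^{-4m|\operatorname{Im}c|^2}.
$$
Hence the terms of the expansion are orthogonal, and
$$
\|S_A\|^2_{\mathcal F_m\otimes\mathcal F_m}=\sum_\alpha\alpha!\,(2/m)^{|\alpha|}\,\|a_\alpha\|^2_{\mathcal F_{2m}}.\tag{9}
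$$
In particular, $a_0(c)=S_A(c,c)$ lies in $\mathcal F_{2m}$. From $\frac12(t-u)^2+\frac12(z-u)^2=(c-u)^2+\frac14s^2$ and the reproducing formula in $\mathcal F_{2m}$, we get
$$
S_{\Gamma A}=e^{-ms^2/4}\Big(\frac{2m}\pi\Big)^d\int a_0(\bar u)\,e^{-m(c-u)^2}e^{-4m|\operatorname{Im}u|^2}\,\mathrm du=e^{-ms^2/4}a_0(c).
$$
Thus $S_A-S_{\Gamma A}$ is the sum of the terms with $\alpha\ne0$.

Assign each such term to the first $j$ with $\alpha_j>0$, and divide it by $is_j$. By Eq. (9), this multiplies its squared norm by $m/(2\alpha_j)\le m$. The sum of the terms assigned to $j$ is therefore the symbol of an operator $H_j$ with $\|H_j\|_2\le\sqrt m\|A\|_2$. Taking adjoints shows that the identity also holds with $H_j^\dagger$ in place of $H_j$. We may thus replace each $H_j$ by its Hermitian part. ∎

*Proof of Lemma 10.* **Step 1: restoring the normalization.** For Hermitian $M$ with $\|M\|\le1/2$, put
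$$
A(M)=(1-D)^\dagger(1+M)(1-D)-(1+M).
$$
Then $\|A(M)\|_2\le5\|D\|_2$ and $\|A(M)-A(M')\|\le3\|D\|_2\|M-M'\|$. By the hypothesis on $D$, the map $M\mapsto-\Gamma A(M)$ is a contraction of this ball into itself. Let $M$ be its fixed point and write $A=A(M)$. Then $M$ commutes with all $P_y$, and
$$
(1-D)^\dagger(1+M)(1-D)=1+A-\Gamma A .
$$
Define $\Phi(x)=(1+M)^{1/2}(1-D)\Psi(x)$. For real $x,x'$ and any bounded operator $B$, we have $\langle\Psi(x'),B\Psi(x)\rangle=\langle\psi(x'),S_B(x',x)\psi(x)\rangle$. Lemma 13 therefore gives
$$
\langle\Phi(x'),\Phi(x)\rangle=\Big\langle\Psi(x'),\Big[1+i\sum_j(x_j-x_j')H_j\Big]\Psi(x)\Big\rangle,\tag{10}
$$
where $\lambda\sum_j\|H_j\|\le5d\lambda\sqrt m\|D\|_2\le1$. In particular, $\Phi(x)$ is a unit vector. Since $M$ commutes with $P_y$,
$$
|(1-P_y)\Phi(x)|\le\sqrt{3/2}\,|(1-P_y)(1-D)\Psi(x)|.\tag{11}
$$

**Step 2: converting $\Psi$ into $\Phi$.** Let $q(\omega)=(\lambda/2)^de^{-\lambda\|\omega\|_1}$ on $\mathbb R^d$, and let $\hat q(s)=\int q(\omega)e^{i\omega\cdot s}\mathrm d\omega$. Integration by parts gives
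$$
\int\lambda\operatorname{sgn}(\omega_j)\,q(\omega)e^{i\omega\cdot s}\,\mathrm d\omega=is_j\,\hat q(s).\tag{12}
$$
Adjoin a register $L^2(\mathbb R^d)$ by means of the map
$$
g\ \longmapsto\ \sqrt{q(\omega)}\,\Big[1+\lambda\sum_j\operatorname{sgn}(\omega_j)H_j\Big]^{1/2}g .
$$
The bracket is positive semidefinite and averages to the identity, so this map is an isometry. Apply it to $\Psi(x)$, multiply by $e^{i\omega\cdot x}$, and call the result $\Theta(x)$. By Eqs. (10) and (12),
$$
\langle\Theta(x'),\Theta(x)\rangle=\hat q(x-x')\,\langle\Phi(x'),\Phi(x)\rangle .
$$
A fixed isometry therefore maps $\Theta(x)$ exactly to $\Phi(x)\otimes\sqrt{q(\omega)}\,e^{i\omega\cdot x}$. We measure $\{P_y\}$ on the first factor, with the error amplitude bounded by Eq. (11).

To use only one layer, omit the phase $e^{i\omega\cdot x}$ where $\|\omega\|_\infty>1/2$. The density of $\omega$ in the state $\Theta(x)$ is at most $2q$, so this region has probability at most $2de^{-\lambda/2}$. The state changes by at most $3\sqrt d\,e^{-\lambda/4}$ in norm, which proves the lemma. ∎

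## Appendix E: Compression to logarithmic width

*Proof of Lemma 11.* Put $n=L^2$. Consider the $t$-th encoding gate, with generator $G_t$. Let $\mathcal K_t$ be the span of the vectors $G_t^kc$, where $0\le k\le n$ and $c$ is a Taylor coefficient at $x=0$, of degree at most $n$, of the state entering that gate. Then $\dim\mathcal K_t\le(n+1)^{d+1}$.

Replace $G_t$ by its compression to $\mathcal K_t$. The spectrum remains in $[-1/2,1/2]$, and the vectors $G_t^kc$ above are unchanged. So the Taylor coefficients of the outgoing state are unchanged up to degree $n$. The next isometry maps their span into $\mathcal K_{t+1}$.

Embed all $\mathcal K_t$ into one register of $\lceil(d+1)\log_2(n+1)\rceil$ qubits. Extend the generators by zero, and extend the restricted isometries to unitaries. Absorb the last isometry into the POVM, compress the POVM to the last $\mathcal K_t$, and complete it arbitrarily.

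By induction over the gates, the two circuits have the same final Taylor polynomial of degree $n$, up to the embedding. Their POVMs give the same quadratic forms on it. Both final states obey Eq. (1). Cauchy's estimate for $\zeta\mapsto\psi(\zeta x)$ on $|\zeta|=4$ bounds each Taylor remainder by $4^{-n}e^{2L\|x\|_1}$. For large $L$, the two remainders sum to at most $e^{-L^2}$ on $\mathcal X$. ∎

## Appendix F: The exponent of two intervals

*Proof of Theorem 7.* Multiplying potentials by a constant shows that $\mathcal E$ is proportional to $\Delta$, so take $\Delta=1$. For $c>b$ we have $g_c(t)>t/\sqrt{a^2-t^2}$ on $(0,a)$, and hence $\int_0^ag_c>a$. As $c\downarrow b$, the integral $\int_b^cg_c$ tends to zero. As $c\to\infty$, it grows at least as fast as a multiple of $c\log c$, whereas $\int_0^ag_c=O(c)$. By continuity, the two integrals agree for some $c$. Call their common value $E$.

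On the upper half-plane, define
$$
F(z)=\frac{z\sqrt{z^2-c^2}}{\sqrt{(z^2-a^2)(z^2-b^2)}},\qquad w(z)=\operatorname{Im}\int_0^zF(\zeta)\,\mathrm d\zeta,
$$
using the branch with $F(z)=1+O(|z|^{-2})$ at infinity. Extend $w$ by $w(\bar z)=w(z)$.

The boundary values of $F$ are $-ig_c$ on $(0,a)$, $g_c$ on $(a,b)$, $ig_c$ on $(b,c)$, and $g_c$ on $(c,\infty)$. Moreover, $F(-t)=\overline{F(t)}$. So on the real axis $w$ is even. It decreases strictly from $0$ to $-E$ on $[0,a]$, is constant on $[a,b]$, increases strictly to $0$ on $[b,c]$, and vanishes beyond $c$.

The bounded harmonic function $\arg F$ has boundary values in $[-\pi/2,\pi/2]$, so $\operatorname{Re}F\ge0$. Hence $w$ is nondecreasing in $|\operatorname{Im}z|$. It is therefore subharmonic, and it is nonnegative on the imaginary axis. The function $w-|\operatorname{Im}z|$ is bounded, harmonic in each half-plane and nonpositive on $\mathbb R$, so it is nonpositive everywhere. Thus $w$ is a separating potential, and $\mathcal E\ge E$.

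Now let $w'$ be any separating potential with $w'\le-E$ on $\mathcal X$. Put $K=\mathcal X\cup\{t\in\mathbb R:|t|\ge c\}$. By reflection, $w$ is harmonic on the connected domain $\mathbb C\setminus K$. On this domain, $w'-w$ is subharmonic and bounded above, and its upper limits at $K$ are nonpositive. The Phragmén–Lindelöf principle gives $w'\le w$.

Separation forces $w'(t)\ge0$ for some $t\in(-a,a)$. Since $w<0$ on that interval except at $0$, we get $w'(0)=w(0)$. By the strong maximum principle, $w'=w$ off $K$. Subharmonic functions that agree almost everywhere are equal, so $w'=w$. Hence $\mathcal E=E$, and the optimal potential is unique.

Finally, add $\mathcal X_3=[T,T+1]$ with $T>b+2E$. Any two disjoint intervals lie inside two intervals of equal length with the same gap. By what we have just proved, their exponent exceeds half of that gap. Both pairs involving $\mathcal X_3$ therefore have exponent larger than $E$.

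If the three-class exponent were at least $E$, Theorem 5 would give a separating potential that is at most $-E$ on all three classes. By uniqueness, it would equal $w$. This is impossible, because $w>-E$ on $\mathcal X_3$. ∎
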